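\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spt}{spt}

\title{Worst-case couplings and nonlinear Brascamp--Lieb inequalities via multi-marginal optimal transport}
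\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the couplings of given compactly supported marginals which maximize a weighted sum of maximal correlation risk measures of several vector valued $C^2$ output functions. For absolutely continuous, compactly supported reference measures, we show that the worst-case distribution of each output is unique. It is absolutely continuous whenever the marginals are and the output is a submersion. Our main result bounds the entropies of these distributions from below. It yields a nonlinear forward--reverse Brascamp--Lieb inequality: for arbitrary $C^2$ maps and exponents satisfying the scaling condition, the best constant on a shrinking neighbourhood of a point converges to the Gaussian constant of the linearized maps. This contains, with a short proof, the nonlinear Brascamp--Lieb inequality of Bennett, Bez, Buschenhenke, Cowling and Flock, and it gives local nonlinear forms of Barthe's inequality and of the reverse Young inequality. We also obtain a Brunn--Minkowski inequality with explicit constants for any $C^2$ operation with invertible partial derivatives on a product of balls. Finally, for independent variables, we prove local nonlinear forms of the Anantharam--Jog--Nair and entropy power inequalities, again with asymptotically sharp constants.
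\end{abstract}

\tableofcontents

\section{Introduction}

When several losses are driven by the same underlying variables, one has to assess output functions $b_1(x),\dots,b_m(x)$ of a single vector $x=(x_1,\dots,x_d)$. The $x_i$ may be the risk factors of different trading desks, or the uncertain parameters of a physical model. Their distributions $\mu_i$ can often be estimated, while little is known about how they depend on one another. A prudent assessment then maximizes the risk over all couplings of the $\mu_i$. For a spectral risk measure of a sum of real variables, the comonotone coupling is a maximizer \cite{Ru13}. For nonlinear, vector valued outputs there is no such formula, and two basic questions arise. Do the data determine the distribution of the outputs in the worst case? How concentrated can that distribution be?

Ghossoub, Hall and Saunders \cite{GHS} considered spectral risk measures of general outputs. Ennaji, M\'erigot, Nenna and Pass \cite{EMNP} then showed that this problem is a multi-marginal optimal transport problem with one extra marginal, and that the same is true for the maximal correlation risk measures of \cite{Ru06,EGH}. They deduced explicit solutions, conditions under which solutions lie on graphs, and upper bounds on their dimension; see \cite{CMN} for numerics. These structural results rest on sign, twist or non-degeneracy conditions on the mixed derivatives of the surplus. For a vector valued output, they require either that the reference measure defining the risk live on a curve, or that the output be invertible.

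The main purpose of this paper is to answer the two questions above without such conditions, for $C^2$ outputs, compactly supported data and absolutely continuous reference measures. The worst-case distribution of each output turns out to be unique. It is absolutely continuous if the marginals are and the output is a submersion. Such an output with $k$ components therefore forces every worst-case coupling to be at least $k$ dimensional.

Our main result, Theorem \ref{thm:main}, makes this quantitative. Let $h$ denote differential entropy, and fix positive weights with $\sum_ip_i\dim x_i=\sum_jq_j\dim b_j$. To a matrix $B$ one associates a constant $\cD(B)$, computed from Gaussian distributions (Definition \ref{def:D}). Suppose that $\cD(Db(\bar x))$ is finite, and let $\eps>0$. We show that the risk measures can be chosen so that, for all marginals of finite entropy supported close enough to the $\bar x_i$, every worst-case coupling $\gamma$ satisfies
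\begin{equation}\label{eq:main}
\sum_{i=1}^dp_i\,h(\mu_i)\le\sum_{j=1}^mq_j\,h\big((b_j)_\#\gamma\big)+\cD(Db(\bar x))+\eps .
\end{equation}
No constant smaller than $\cD(Db(\bar x))$ is possible, however the coupling is chosen.

For linear outputs, the existence of couplings satisfying \eqref{eq:main} is the forward--reverse Brascamp--Lieb inequality of Liu, Courtade, Cuff and Verd\'u \cite{LCCV,CL}; see also \cite{BW}. It unifies the Brascamp--Lieb inequality \cite{BL} ($d=1$), Barthe's reverse inequality \cite{Ba} ($m=1$), and the reverse Young inequality. Whether the linear maps may be replaced by smooth ones is a question going back to \cite{BCW}. For $d=1$ it was settled by Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF}, through an induction on scales and an effective version of Lieb's theorem on Gaussian saturation. They remark that they know no simpler way to obtain even a finite constant. On the reverse side, nonlinear inequalities are known for operations which come from a geometric structure, such as geodesic interpolation \cite{CMS}, barycenters \cite{KP}, magnetic geodesics \cite{As}, or multiplication near the identity of a compact Lie group \cite{Ma}. To our knowledge, neither Barthe's inequality nor the forward--reverse inequality has been published for general $C^2$ maps. We obtain both for every linearized datum with a finite constant, whether or not it is simple or has Gaussian extremizers. We also obtain an explicit Brunn--Minkowski inequality for nonlinear operations on balls of any size (Theorem \ref{thm:BM}).

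The link between the two subjects is the second order optimality condition of the multi-marginal problem. It is exactly the constraint which defines $\cD$, except for a term involving the second derivatives of the outputs. This term is bounded, so it can be absorbed by adding a quadratic function to the potentials. On a ball of radius $r$, that changes their gradients by only $O(r)$. No induction on scales is needed. The use of Jacobian equations and Gaussian targets is due to McCann \cite{Mc} and Barthe \cite{Ba}. Arguments based on second order conditions for potentials are familiar from \cite{CMS} and from the theory of Wasserstein barycenters \cite{AC,KP}.

The same device applies to independent variables, if the potentials are replaced by conditional expectations. It gives a local nonlinear form of the inequality of Anantharam, Jog and Nair \cite{AJN}. It also gives a local entropy power inequality for $C^2$ operations which agree with addition to first order, and hence on every Lie group. The survey \cite{MMX} points to the lack of entropy power inequalities on Lie groups; see \cite{Ch,GKSW} for work on compact groups.

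Three limitations should be kept in mind. The constants for nonlinear maps are shown to be sharp only in the limit of small neighbourhoods. Our proof uses two derivatives, whereas the method of \cite{BBBCF} also covers $C^{1,\theta}$ maps when $d=1$. Expected shortfall, whose reference measure is atomic, is not covered.

Section \ref{sec:prelim} contains the preliminaries and the multi-marginal formulation. In Section \ref{sec:structure} we study the structure of worst-case couplings, and in Section \ref{sec:stability} the stability of the Gaussian constants. The main theorem and its consequences are in Section \ref{sec:main}. The final section treats independent variables.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\paragraph{Assumptions and notation}
For $i=1,\dots,d$, the set $X_i\subset\R^{n_i}$ is compact and convex with non-empty interior, and $\mu_i$ is a probability measure on $X_i$. We put $X=X_1\times\dots\times X_d$ and write $\Gamma(\mu_1,\dots,\mu_d)$ for the set of couplings. For $j=1,\dots,m$, the output $b_j$ is a $C^2$ map from a neighbourhood of $X$ to $\R^{k_j}$. We put $b=(b_1,\dots,b_m)$, so that $Db$ is a matrix with blocks $D_{x_i}b_j$. The weights $p_i$ and $q_j$ are positive numbers.

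Absolute continuity refers to Lebesgue measure, which is denoted by $|\cdot|$. We identify an absolutely continuous measure with its density. The operator norm is $\|\cdot\|$. A convex function has a second order Taylor expansion at almost every interior point of its domain, by Alexandrov's theorem, and its Hessian is understood in this sense.

\paragraph{Entropy}
For a compactly supported probability measure $\rho$ on $\R^k$, let $h(\rho)=-\int\log\rho\dd\rho\in[-\infty,\infty)$ if $\rho$ is absolutely continuous, and $h(\rho)=-\infty$ otherwise. If $h(\rho)$ is finite and $g\ge0$ is integrable, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
h(\rho)+\int\log g\dd\rho\le\log\int g .
\end{equation}
In particular $h(\rho)\le\log|\spt\rho|$, and for every positive definite matrix $S$,
\begin{equation}\label{eq:maxent}
h(\rho)\le\tfrac12\log\det(2\pi S)+\tfrac12\int z\cdot S^{-1}z\dd\rho(z).
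\end{equation}
Let $\cG_R(S)$ be the centered Gaussian measure with covariance $S$, conditioned on $\{z\cdot S^{-1}z\le R^2\}$. It is centered and satisfies
\begin{equation}\label{eq:trunc}
\int z\cdot S^{-1}z\dd\cG_R(S)\le k,\qquad h(\cG_R(S))=\tfrac12\log\det(2\pi eS)+o_R(1),
\end{equation}
where $o_R(1)$ does not depend on $S$ and tends to $0$ as $R\to\infty$.

\begin{lemma}\label{lem:cov}
Let $\mu$ be an absolutely continuous probability measure on a compact convex set, let $w$ be convex and Lipschitz on this set, and let $\sigma=(\nabla w)_\#\mu$.
\begin{enumerate}[(i)]
\item If $\sigma$ is absolutely continuous, then $\mu=\sigma(\nabla w)\det D^2w$ holds $\mu$-a.e. If $h(\sigma)$ is finite, then
\[\int\log\det D^2w\dd\mu=h(\sigma)-h(\mu)\in(-\infty,\infty].\]
\item If $w$ is strongly convex, then $\sigma$ is absolutely continuous, and $h(\sigma)$ is finite whenever $h(\mu)$ is.
\end{enumerate}
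\end{lemma}
\begin{proof}
The Jacobian equation in (i) is \cite[Theorem 4.4]{Mc}. The integral formula follows by taking logarithms. In (ii), $\nabla w$ has a Lipschitz inverse, so $\sigma$ is absolutely continuous. Moreover $\det D^2w\ge c>0$. Thus $\sigma(\nabla w)\le\mu/c$, and $h(\sigma)\ge h(\mu)+\log c$.
\end{proof}

\paragraph{Gaussian constants}
Whenever the constants of this paragraph appear, we assume the scaling condition
\begin{equation}\label{eq:scaling}
\sum_ip_in_i=\sum_jq_jk_j=:\Lambda .
\end{equation}
Let $B$ be a matrix with blocks $B_{ji}:\R^{n_i}\to\R^{k_j}$ and block rows $B_j$. Given positive definite matrices $V_j$ on $\R^{k_j}$ and $W_i$ on $\R^{n_i}$, put $\bV=\diag(q_jV_j)$, $\bW=\diag(p_iW_i)$ and
\[J(V,W)=\tfrac12\sum_jq_j\log\det V_j-\tfrac12\sum_ip_i\log\det W_i .\]

\begin{definition}\label{def:D}
The pair $(V,W)$ is \emph{admissible} for $B$ if
\begin{equation}\label{eq:adm}
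\sum_jq_jB_j^TV_jB_j\le\diag(p_iW_i).
\end{equation}
It is \emph{weakly admissible} if $\sum_jq_jB_{ji}^TV_jB_{ji}\le p_iW_i$ for each $i$. We denote by $\cD(B)$ and $\cD_\ind(B)$ the suprema of $J$ over admissible and weakly admissible pairs, respectively.
\end{definition}

Admissibility means that $\|\bV^{1/2}B\bW^{-1/2}\|\le1$. Weak admissibility means that $\|\bV^{1/2}B\bW^{-1/2}\|_\ind\le1$, where $\|A\|_\ind$ is the largest operator norm of the $d$ block columns of $A$. Both constants are locally bounded below as functions of $B$. If either is finite, then every $B_j$ is onto, since otherwise $V_j$ could be enlarged freely on the orthogonal complement of the range.

\begin{remark}\label{rem:finite}
The numbers $\cD(B)$ and $\cD_\ind(B)$ are the best constants in the linear inequalities of \cite{LCCV,CL} and \cite{AJN}, respectively. By \cite[Theorem 1.27]{CL} and \cite{AJN}, each is finite if and only if
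\[\sum_ip_i\dim T_i\le\sum_jq_j\dim B_j(T_1\times\dots\times T_d)\]
for all subspaces $T_i\subset\R^{n_i}$. The proofs of our theorems do not use these facts.
\end{remark}

\subsection{Maximal correlation risk over couplings}

Let $\nu_j$ be an absolutely continuous probability measure on $\R^{k_j}$ with compact support $Y_j$, and put $Y=Y_1\times\dots\times Y_m$. The maximal correlation risk measure with \emph{reference measure} $\nu_j$ is
\[\cR_{\nu_j}(\rho)=\max_{\eta\in\Gamma(\nu_j,\rho)}\int y\cdot z\dd\eta(y,z).\]
A \emph{worst-case coupling} is a solution of
\begin{equation}\label{eq:P}
\max_{\gamma\in\Gamma(\mu_1,\dots,\mu_d)}\ \sum_jq_j\,\cR_{\nu_j}\big((b_j)_\#\gamma\big).
\end{equation}
The associated multi-marginal problem is
\begin{equation}\label{eq:MM}
\max_{\pi\in\Gamma(\nu_1,\dots,\nu_m,\mu_1,\dots,\mu_d)}\int s\dd\pi,\qquad s(y,x)=\sum_jq_j\,y_j\cdot b_j(x).
\end{equation}
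The next lemma is the equivalence found in \cite{EMNP}, written for several outputs.

\begin{lemma}\label{lem:equiv}
Worst-case couplings exist, and they are exactly the $x$-marginals of the solutions of \eqref{eq:MM}.
\end{lemma}
\begin{proof}
Problem \eqref{eq:MM} has a solution by compactness. If $\pi$ has $x$-marginal $\gamma$, then $\int s\dd\pi\le\sum_jq_j\cR_{\nu_j}((b_j)_\#\gamma)$. Conversely, given $\gamma$, let $\eta_j$ attain $\cR_{\nu_j}((b_j)_\#\gamma)$. Draw $x$ from $\gamma$, and then draw the $y_j$ independently from the conditional laws of the $\eta_j$ given $z=b_j(x)$. The resulting $\pi$ gives equality.
\end{proof}

By Kantorovich duality for a continuous surplus on compact spaces \cite{Ke,CN}, there are continuous functions $\psi_j$ on $Y_j$ and $u_i$ on $X_i$ such that
\begin{equation}\label{eq:dual}
\sum_jq_j\psi_j(y_j)+\sum_ip_iu_i(x_i)\ge s(y,x)\quad\text{on }Y\times X,
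\end{equation}
with equality on the support of every solution of \eqref{eq:MM}. We call the points of equality \emph{contact points}. As usual, each $u_i$ can be taken to be the smallest function for which \eqref{eq:dual} holds, given the other potentials.

Let $\kappa_0=\max_{Y\times X}\|D_x^2s\|$, fix any $\kappa>\kappa_0$, and define
\begin{equation}\label{eq:pot}
\phi_j(z)=\max_{y\in Y_j}\,[\,y\cdot z-\psi_j(y)\,],\qquad w_i(x_i)=u_i(x_i)+\frac{\kappa}{2p_i}|x_i|^2 .
\end{equation}
The function $\phi_j$ is convex and Lipschitz on $\R^{k_j}$. The function $p_iw_i$ is a supremum of uniformly Lipschitz functions whose Hessians are at least $(\kappa-\kappa_0)I$. Hence $w_i$ is Lipschitz and strongly convex on $X_i$. Maximizing \eqref{eq:dual} over $y$ gives
\begin{equation}\label{eq:dual2}
\sum_jq_j\phi_j(b_j(x))\le\sum_ip_iu_i(x_i)\quad\text{on }X .
\end{equation}
At a contact point $(y,x)$, equality holds in \eqref{eq:dual2} and each $y_j$ attains the maximum defining $\phi_j(b_j(x))$. Consequently
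\begin{equation}\label{eq:subdiff}
y_j\in\partial\phi_j(b_j(x)),\qquad b_j(x)\in\partial\phi_j^*(y_j),
\end{equation}
where $\phi_j^*$ is the Legendre transform.

\section{Structure of worst-case couplings}\label{sec:structure}

\begin{theorem}\label{thm:ac}
For each $j$, the distribution $\rho_j=(b_j)_\#\gamma$ is the same for all worst-case couplings $\gamma$.

Suppose that $\mu_i$ is absolutely continuous for all $i$ in a set $I$, and that the matrix $(D_{x_i}b_j)_{i\in I}$ has rank $k_j$ throughout $X$. Then $\rho_j$ is absolutely continuous. In particular, no worst-case coupling charges a set of zero $k_j$ dimensional Hausdorff measure.
\end{theorem}
\begin{proof}
Let $\pi$ solve \eqref{eq:MM} and have $x$-marginal $\gamma$. The convex function $\phi_j^*$ is finite on the convex hull of $Y_j$, so it is differentiable $\nu_j$-a.e. By \eqref{eq:subdiff}, $\rho_j=(\nabla\phi_j^*)_\#\nu_j$, which does not depend on $\pi$.

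For $L\in\mathbb N$, let $E_L$ be the set of $z\in\R^{k_j}$ for which there is a vector $v$ with
\begin{equation}\label{eq:parab}
\phi_j(\zeta)\le\phi_j(z)+v\cdot(\zeta-z)+\tfrac L2|\zeta-z|^2\quad\text{for all }\zeta\in\R^{k_j}.
\end{equation}
At such a point $\phi_j$ is differentiable and $v=\nabla\phi_j(z)$. The set $E_L$ is closed, since these gradients are bounded.

We claim that $\rho_j$ is concentrated on $\bigcup_LE_L$. For $\pi$-a.e.\ $(y,x)$ and each $i\in I$, the point $x_i$ is interior to $X_i$ and $u_i$ has a second order expansion there. By \eqref{eq:dual},
\[q_j\phi_j(b_j(x'))\le\sum_ip_iu_i(x_i')-\sum_{l\ne j}q_l\,[\,y_l\cdot b_l(x')-\psi_l(y_l)\,],\]
with equality at $x'=x$. Freeze the variables $x_i'=x_i$ for $i\notin I$. As a function of the remaining variables, the right hand side is touched from above at $x$ by a $C^2$ function. By the rank assumption, $b_j$ has a local $C^2$ right inverse in these variables, sending $z=b_j(x)$ to $x$. Composing with it, we see that $\phi_j$ is touched from above at $z$ by a $C^2$ function. Since $\phi_j$ is Lipschitz, \eqref{eq:parab} holds for large $L$. This proves the claim.

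Next, $\nabla\phi_j$ is $L$-Lipschitz on $E_L$. Let $z,z'\in E_L$ have gradients $v,v'$. Combine \eqref{eq:parab} with $\phi_j(\zeta)\ge\phi_j(z')+v'\cdot(\zeta-z')$ at the point $\zeta=z+(v'-v)/L$. This gives
\[\phi_j(z')+v'\cdot(z-z')+\tfrac1{2L}|v'-v|^2\le\phi_j(z).\]
Adding the same inequality with $z$ and $z'$ exchanged, we obtain $|v'-v|^2\le L(v'-v)\cdot(z'-z)$, as required.

If $A\subset E_L$ is a Lebesgue null Borel set, then $\nabla\phi_j(A)$ is null, and \eqref{eq:subdiff} gives $\rho_j(A)\le\nu_j(\nabla\phi_j(A))=0$. Hence $\rho_j$ is absolutely continuous. The last assertion follows because $b_j$ is Lipschitz.
\end{proof}

We can now differentiate the optimality condition twice.

\begin{proposition}\label{prop:jac}
Assume that all the $\mu_i$ are absolutely continuous and that all the $b_j$ are submersions on $X$. Let $\gamma$ be a worst-case coupling. Then $(\nabla\phi_j)_\#\rho_j=\nu_j$. For $\gamma$-a.e.\ $x$, the quantities
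\[y_j=\nabla\phi_j(b_j(x)),\qquad V_j=D^2\phi_j(b_j(x)),\qquad W_i=D^2w_i(x_i)\]
exist, the matrices $V_j$ and $W_i$ are positive definite, and
\begin{gather}
p_i\nabla w_i(x_i)=\sum_jq_jD_{x_i}b_j(x)^Ty_j+\kappa x_i,\label{eq:first}\\
\sum_jq_jDb_j(x)^TV_jDb_j(x)\le\diag(p_iW_i).\label{eq:second}
\end{gather}
\end{proposition}
\begin{proof}
By Theorem \ref{thm:ac}, each $\rho_j$ is absolutely continuous. So for $\gamma$-a.e.\ $x$, the point $x$ is interior to $X$, each $\phi_j$ has a second order expansion at $b_j(x)$, and each $u_i$ has one at $x_i$. By \eqref{eq:subdiff}, $\nabla\phi_j$ pushes $\rho_j$ forward to $\nu_j$. Thus $y\in Y$, and $\det V_j>0$ by Lemma \ref{lem:cov}. Also $W_i>0$, by strong convexity.

The difference of the two sides of \eqref{eq:dual2} attains its minimum at $x$. The vanishing of its gradient is \eqref{eq:first}. The non-negativity of its Hessian reads
\[\diag(p_iW_i)-\kappa I\ge\sum_jq_jDb_j^TV_jDb_j+D_x^2s(y,x).\]
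Since $\kappa I+D_x^2s\ge0$, this implies \eqref{eq:second}.
\end{proof}

In what follows we write $\sigma_i=(\nabla w_i)_\#\mu_i$.

\begin{example}[Spectral risk measures]
Take one scalar output and all weights equal to $1$. Let $\alpha$ be a bounded spectral function with $\alpha(t')-\alpha(t)\ge a(t'-t)$ for $t<t'$, where $a>0$. The corresponding spectral risk measure is $\cR_\nu$ with $\nu=\alpha_\#\mathrm{Leb}_{[0,1]}$ (see \cite{EMNP}), and the density of $\nu$ is at most $1/a$. Suppose that the marginals are absolutely continuous, that $\mu_1$ has a bounded density, and that $D_{x_1}b$ does not vanish on $X$. By Lemma \ref{lem:cov}, \eqref{eq:second} and the strong convexity of $w_1$,
\[a\,\rho_1(b(x))\le V_1\le C\|W_1\|\le C'\det W_1=C'\,\frac{\mu_1(x_1)}{\sigma_1(\nabla w_1(x_1))}.\]
Integration against $\gamma$ gives $a\int\rho_1^2\le C'\|\mu_1\|_\infty|\spt\sigma_1|$. The worst-case loss therefore has a square integrable density, with no compatibility or twist assumption.
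\end{example}

The lower bound on the dimension in Theorem \ref{thm:ac} is attained in the vector valued analogue of the comonotone case. The next result needs neither of the two restrictions from \cite{EMNP} mentioned in the introduction.

\begin{proposition}
Let $m=1$, $k=k_1$ and $n_i=1$ for all $i$, and let $\nu=\nu_1$ be concentrated on $(0,\infty)^k$. Assume that each component of $b$ is supermodular, and that each vector $\partial_{x_i}b(x)$ is non-zero with non-negative entries. Then the worst-case coupling is unique. It equals $T_\#\nu$ for a map $T$ which is non-decreasing for the coordinatewise orders, and it is concentrated on countably many Lipschitz images of $\R^k$.
\end{proposition}
\begin{proof}
Let $(y,x)$ and $(y',x')$ be contact points, where $y\le y'$, the entries of $y$ are positive, and $\phi_1^*$ is differentiable at $y$. Monotonicity and supermodularity give
\[y'\cdot[b(x\vee x')-b(x')]\ge y\cdot[b(x\vee x')-b(x')]\ge y\cdot[b(x)-b(x\wedge x')].\]
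Passing from $x,x'$ to $x\wedge x',x\vee x'$ does not change the total of the $u_i$. Hence $(y,x\wedge x')$ is also a contact point, and $b(x\wedge x')=\nabla\phi_1^*(y)=b(x)$ by \eqref{eq:subdiff}. As $y\cdot b$ is strictly increasing in each variable, $x\le x'$.

Taking $y=y'$, we see that $\nu$-a.e.\ $y$ is in contact with a single point $T(y)$. This proves uniqueness, and shows that $T$ is monotone on a set of full measure. Its components extend to bounded monotone functions on $\R^k$, which are differentiable almost everywhere \cite{CC}. The set where they are differentiable is a countable union of sets on which $T$ is Lipschitz.
\end{proof}

\section{Stability of the Gaussian constants}\label{sec:stability}

Inequality \eqref{eq:second} says that $(V,W)$ is admissible for $Db(x)$. To use it, we need to control $\cD(Db(x))$ as $x$ varies. The difficulty is that nearly optimal pairs can be arbitrarily badly conditioned. For the classical Brascamp--Lieb constant, local boundedness and continuity were proved in \cite{BBFL} and \cite{BBCF}. As in those papers we begin by diagonalizing; we then conclude by averaging over signs.

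\begin{proposition}\label{prop:usc}
The functions $\cD$ and $\cD_\ind$, with values in $(-\infty,\infty]$, are upper semi-continuous.
\end{proposition}
\begin{proof}
We treat $\cD$. The only properties of the norm that we use are that it bounds the entries and is invariant under multiplication by block diagonal orthogonal matrices. The proof therefore also applies to $\|\cdot\|_\ind$ and $\cD_\ind$.

Let $B^\ell\to B$ and $t<\limsup_\ell\cD(B^\ell)$. Along a subsequence, there are pairs $(V^\ell,W^\ell)$ which are admissible for $B^\ell$ and have $J\ge t$. Write
\[\bV^\ell=O_\ell^T\diag(e^{2\lambda_a^\ell})O_\ell,\qquad\bW^\ell=P_\ell^T\diag(e^{2\tau_c^\ell})P_\ell,\]
with $O_\ell$ and $P_\ell$ block diagonal and orthogonal. Passing to a further subsequence, we may assume that $O_\ell\to O$ and $P_\ell\to P$, and that the difference of any two of the numbers $\lambda_a^\ell,\tau_c^\ell$ converges in $[-\infty,\infty]$. Divide all the row and column indices into classes, two indices being in the same class if this limit is finite.

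Put $A^\ell=O_\ell B^\ell P_\ell^T$ and $A=OBP^T=\lim_\ell A^\ell$, and define
\[M^\ell_{ac}=e^{\lambda_a^\ell-\tau_c^\ell}A^\ell_{ac},\qquad\widetilde M^\ell_{ac}=e^{\lambda_a^\ell-\tau_c^\ell}A_{ac}.\]
Admissibility says that $\|M^\ell\|\le1$. There are three kinds of entries.
\begin{itemize}
\item If $a$ and $c$ are in the same class, then $\widetilde M^\ell_{ac}-M^\ell_{ac}\to0$.
\item If $\lambda_a^\ell-\tau_c^\ell\to-\infty$, then $\widetilde M^\ell_{ac}\to0$.
\item If $\lambda_a^\ell-\tau_c^\ell\to+\infty$, then $|A^\ell_{ac}|\le e^{\tau_c^\ell-\lambda_a^\ell}\to0$. Hence $A_{ac}=0$ and $\widetilde M^\ell_{ac}=0$.
\end{itemize}
Thus $\widetilde M^\ell-\Pi M^\ell\to0$, where $\Pi$ deletes the entries whose row and column are in different classes. Assign to each class an independent uniform sign, and multiply every row and every column by the sign of its class. This preserves the norm, and its average is $\Pi$. Hence $\|\Pi M^\ell\|\le1$, and so $\|\widetilde M^\ell\|\le1+\eps_\ell$ with $0\le\eps_\ell\to0$.

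It follows that the block diagonal matrices
\[\bV=(1+\eps_\ell)^{-2}O^T\diag(e^{2\lambda_a^\ell})O,\qquad\bW=P^T\diag(e^{2\tau_c^\ell})P\]
define an admissible pair for $B$. For this pair $J\ge t-\Lambda\log(1+\eps_\ell)$. Therefore $\cD(B)\ge t$.
\end{proof}

\section{Entropy bounds and nonlinear Brascamp--Lieb inequalities}\label{sec:main}

We start with a bound which does not require the domains to be small.

\begin{proposition}\label{prop:global}
Assume that $\cD(Db(x))<\infty$ for all $x\in X$, and that the $\mu_i$ and $\nu_j$ have finite entropy. Then the $\rho_j$ have finite entropy, and
\begin{equation}\label{eq:global}
\sum_ip_ih(\mu_i)-\sum_jq_jh(\rho_j)\le2\sup_X\cD(Db)+\sum_ip_ih(\sigma_i)-\sum_jq_jh(\nu_j).
\end{equation}
\end{proposition}
\begin{proof}
The $b_j$ are submersions, and the supremum is finite by Proposition \ref{prop:usc}. By \eqref{eq:second} and the definition of $\cD$,
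\[\sum_jq_j\log\det V_j\le2\sup_X\cD(Db)+\sum_ip_i\log\det W_i\qquad\gamma\text{-a.e.}\]
By Lemma \ref{lem:cov}, the integral of $\log\det W_i$ is the finite number $h(\sigma_i)-h(\mu_i)$. The integral of $\log\det V_j$ is $h(\nu_j)-h(\rho_j)\in(-\infty,\infty]$. Integrating the inequality gives both assertions.
\end{proof}

By \eqref{eq:first}, each $\sigma_i$ is supported in a ball which does not depend on the marginals. The right hand side of \eqref{eq:global} is thus bounded above uniformly in the $\mu_i$. On small domains, a suitable choice of the reference measures makes the bound sharp.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:scaling}. Let $b$ be $C^2$ near a point $\bar x$, and let $B=Db(\bar x)$.
\begin{enumerate}[(i)]
\item Suppose that $\cD(B)<\infty$, and let $\eps>0$. There are $r>0$ and truncated Gaussian reference measures $\nu_1,\dots,\nu_m$ with the following property. If each $\mu_i$ has finite entropy and is supported in the closed ball $X_i$ of radius $r$ about $\bar x_i$, then every worst-case coupling $\gamma$ satisfies
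\[\sum_ip_ih(\mu_i)\le\sum_jq_jh\big((b_j)_\#\gamma\big)+\cD(B)+\eps .\]
\item Let $t<\cD(B)$, where $\cD(B)$ may be infinite. There are marginals $\mu_i$ of finite entropy, supported arbitrarily close to the $\bar x_i$, such that every $\gamma\in\Gamma(\mu_1,\dots,\mu_d)$ satisfies
\[\sum_ip_ih(\mu_i)>\sum_jq_jh\big((b_j)_\#\gamma\big)+t .\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\bar x=0$ and $b(0)=0$.

(i) Choose a pair $(\bar V,\bar W)$ which is admissible for $B$ and has $J(\bar V,\bar W)\ge\cD(B)-\eps$. Let $\nu_j=\cG_R(\bar V_j)$. By \eqref{eq:trunc}, we can fix $R$ so large that
\begin{equation}\label{eq:hnu}
\sum_jq_jh(\nu_j)\ge\tfrac12\sum_jq_j\log\det\bar V_j+\tfrac\Lambda2\log(2\pi e)-\eps .
\end{equation}
One value of $\kappa$ now works for all small $r$. Below, $C$ and the constants in $O(r)$ do not depend on $r$ or on the marginals. By Proposition \ref{prop:usc}, $\cD(Db)\le\cD(B)+\eps$ on $X$ if $r$ is small.

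With the notation of Proposition \ref{prop:jac}, consider the vectors $\eta=(q_jy_j)_j$ and $\zeta=(p_i\nabla w_i(x_i))_i$. The vector $\eta$ is bounded, and $Db(x)=B+O(r)$ on $X$. So \eqref{eq:first} gives $\zeta=B^T\eta+O(r)$. The matrix $\bar\bW^{-1/2}B^T\bar\bV^{1/2}$ has norm at most $1$, by admissibility. Therefore
\begin{align*}
\sum_ip_i\nabla w_i\cdot\bar W_i^{-1}\nabla w_i=|\bar\bW^{-1/2}\zeta|^2
&\le|\bar\bV^{-1/2}\eta|^2+Cr\\
&=\sum_jq_j\,y_j\cdot\bar V_j^{-1}y_j+Cr .
\end{align*}
Under $\gamma$, the vector $y_j$ has law $\nu_j$. Integrating and using \eqref{eq:trunc}, we find
\begin{equation}\label{eq:moment}
\sum_ip_i\int\xi\cdot\bar W_i^{-1}\xi\dd\sigma_i(\xi)\le\Lambda+Cr .
\end{equation}
By \eqref{eq:maxent} and \eqref{eq:scaling}, this implies
\[\sum_ip_ih(\sigma_i)\le\tfrac12\sum_ip_i\log\det\bar W_i+\tfrac\Lambda2\log(2\pi e)+Cr .\]
Subtracting \eqref{eq:hnu} gives
\[\sum_ip_ih(\sigma_i)-\sum_jq_jh(\nu_j)\le-J(\bar V,\bar W)+\eps+Cr\le-\cD(B)+2\eps+Cr .\]
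The right hand side of \eqref{eq:global} is therefore at most $\cD(B)+4\eps+Cr$. Since $\eps$ was arbitrary, (i) follows.

(ii) Choose an admissible pair with $J(\bar V,\bar W)>t$, and let $\mu_i=\cG_R(\tau^2\bar W_i^{-1})$. Fix $R$ and let $\tau\to0$. On the product of the supports we have $x=O(\tau)$ and $b(x)=Bx+O(\tau^2)$. So \eqref{eq:adm} gives
\begin{equation}\label{eq:quad}
\sum_jq_j\,b_j(x)\cdot\bar V_jb_j(x)\le\sum_ip_i\,x_i\cdot\bar W_ix_i+O(\tau^3).
\end{equation}
For any coupling $\gamma$, the integral of the right hand side is at most $\Lambda\tau^2+O(\tau^3)$. Applying \eqref{eq:maxent} with $S=\tau^2\bar V_j^{-1}$, we obtain
\[\sum_jq_jh\big((b_j)_\#\gamma\big)\le-\tfrac12\sum_jq_j\log\det\bar V_j+\tfrac\Lambda2\log(2\pi e\tau^2)+O(\tau).\]
On the other hand, by \eqref{eq:trunc},
\[\sum_ip_ih(\mu_i)=-\tfrac12\sum_ip_i\log\det\bar W_i+\tfrac\Lambda2\log(2\pi e\tau^2)+o_R(1).\]
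The difference exceeds $t$ if we first take $R$ large and then $\tau$ small.
\end{proof}

The passage from entropies to functions is the same as in the linear case \cite{LCCV}.

\begin{corollary}[Nonlinear forward--reverse Brascamp--Lieb inequality]\label{cor:FRBL}
Let $B$, $\eps$ and $X$ be as in Theorem \ref{thm:main}(i). Suppose that integrable Borel functions $f_i:X_i\to[0,\infty)$ and $g_j:\R^{k_j}\to[0,\infty)$ satisfy
\begin{equation}\label{eq:hyp}
\prod_if_i(x_i)^{p_i}\le\prod_jg_j(b_j(x))^{q_j}\quad\text{for all }x\in X.
\end{equation}
Then
\[\prod_i\Big(\int_{X_i}f_i\Big)^{p_i}\le e^{\cD(B)+\eps}\prod_j\Big(\int_{\R^{k_j}}g_j\Big)^{q_j}.\]
The statement fails on every neighbourhood of $\bar x$ if $e^{\cD(B)+\eps}$ is replaced by a number less than $e^{\cD(B)}$.
\end{corollary}
\begin{proof}
By monotone convergence we may assume that each $f_i$ is bounded, and also that its integral is positive. Then $\mu_i=f_i/\int f_i$ has finite entropy, and $\int\log f_i\dd\mu_i=\log\int f_i-h(\mu_i)$. Take logarithms in \eqref{eq:hyp} and integrate against a worst-case coupling. The $\rho_j$ have finite entropy, so \eqref{eq:gibbs} gives
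\[\sum_ip_i\Big(\log\int f_i-h(\mu_i)\Big)\le\sum_jq_j\Big(\log\int g_j-h(\rho_j)\Big).\]
Theorem \ref{thm:main}(i) now gives the inequality.

For the last assertion we use the notation of the proof of (ii). Let $f_i=\exp(-x_i\cdot\bar W_ix_i/2\tau^2)$ on $\spt\mu_i$ and $f_i=0$ elsewhere, and let $g_j=\exp(C\tau-z\cdot\bar V_jz/2\tau^2)$. By \eqref{eq:quad}, these satisfy \eqref{eq:hyp} for a suitable $C$ depending on $R$. The ratio of the two products of integrals tends to $e^{J(\bar V,\bar W)}$ as $\tau\to0$ and then $R\to\infty$.
\end{proof}

\begin{example}[The forward inequality]
Let $d=1$, $p_1=1$ and $f_1=\prod_j(g_j\circ b_j)^{q_j}$, truncated if necessary. Then
\[e^{\cD(B)}=\sup_V\frac{\prod_j(\det V_j)^{q_j/2}}{\det\big(\sum_jq_jB_j^TV_jB_j\big)^{1/2}}\]
is Lieb's expression for the Brascamp--Lieb constant, and Corollary \ref{cor:FRBL} is \cite[Theorem 1.1]{BBBCF}.
\end{example}

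\begin{example}[Barthe's inequality]
Let $m=1$ and $q_1=1$. If $g(b(x))\ge\prod_if_i(x_i)^{p_i}$ on $X$, then
\[\int g\ge e^{-\cD(B)-\eps}\prod_i\Big(\int f_i\Big)^{p_i}.\]
Here $e^{-\cD(B)}$ is the best constant in Barthe's inequality \cite{Ba} for the linear map $B$. The choice $Bx=\sum_ip_ix_i$, with $\sum_ip_i=1$, gives $\cD(B)=0$ and a nonlinear Pr\'ekopa--Leindler inequality.
\end{example}

\begin{example}[Reverse Young inequality]
Let $\beta(x_1,x_2)$ be a $C^2$ operation on $\R^n$ with $D_{x_1}\beta(\bar x)=D_{x_2}\beta(\bar x)=I$. Let $a_1,a_2,a\in(0,1)$ satisfy $1/a_1+1/a_2=1+1/a$. Given bounded Borel functions $F_i\ge0$ on $X_i$, let $H$ be the density of the image of $F_1(x_1)F_2(x_2)\dd x$ under $\beta$. If $r$ is small, then
\[\|H\|_a\ge e^{-\eps}K\,\|F_1\|_{a_1}\|F_2\|_{a_2},\]
where $K$ is the best constant in the reverse Young inequality on $\R^n$.

To see this, take $b_1=\beta$, $b_2=\mathrm{id}$, $p_i=1/a_i$, $q_1=1/a-1$ and $q_2=1$. Then $e^{-\cD(B)}=K$ by \cite[Example 1.6]{CL}. Put $H_\delta=H+\delta\mathbf 1_{\beta(X)}$, and let
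\[f_i=F_i^{a_i},\qquad g_1=H_\delta^a,\qquad g_2=F_1F_2\,(H_\delta\circ\beta)^{a-1}\mathbf 1_X .\]
These functions satisfy \eqref{eq:hyp}, and $\int g_2\le\int g_1$. Apply Corollary \ref{cor:FRBL} and let $\delta\to0$.
\end{example}

\subsection{A Brunn--Minkowski inequality for nonlinear operations}

When the variables and the output all have the same dimension, a single reference measure gives an explicit bound on domains of any size.

\begin{theorem}\label{thm:BM}
Let each $X_i\subset\R^n$ be a closed ball of radius $r_i$, and let $b$ be a $C^2$ map from a neighbourhood of $X$ to $\R^n$ such that every $D_{x_i}b$ is invertible on $X$. Put
\[K=\max_{|y|\le1,\ x\in X}\|D^2(y\cdot b)(x)\|,\qquad\theta_i=\frac{\min_X|\det D_{x_i}b|^{2/n}}{\max_X\|D_{x_i}b\|+Kr_i}.\]
Let the reference measure $\nu$ be uniform on the unit ball. If the $\mu_i$ have finite entropy, then the worst-case distribution $\rho$ of $b$ satisfies
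\[e^{h(\rho)/n}\ge\sum_i\theta_i\,e^{h(\mu_i)/n}.\]
Consequently, for all compact sets $A_i\subset X_i$ of positive measure,
\[|b(A_1\times\dots\times A_d)|^{1/n}\ge\sum_i\theta_i\,|A_i|^{1/n}.\]
\end{theorem}
\begin{proof}
Center the balls at the origin and take all weights equal to $1$, so that $\kappa_0=K$. Put $\delta_i=\min_X|\det D_{x_i}b|^{2/n}$ and $L_i=\max_X\|D_{x_i}b\|$. A matrix and its transpose have the same norm, so \eqref{eq:second} is equivalent to
\[V_1^{-1}\ge\sum_iD_{x_i}b\,W_i^{-1}D_{x_i}b^T .\]
Minkowski's determinant inequality gives
\[(\det V_1)^{-1/n}\ge\sum_i\delta_i(\det W_i)^{-1/n}.\]
Take logarithms and integrate against a worst-case coupling. By Lemma \ref{lem:cov} and the convexity of $(t_i)_i\mapsto\log\sum_ie^{t_i}$,
\[e^{(h(\rho)-h(\nu))/n}\ge\sum_i\delta_i\,e^{(h(\mu_i)-h(\sigma_i))/n}.\]
By \eqref{eq:first}, $\sigma_i$ is supported in the ball of radius $L_i+\kappa r_i$ about the origin. Hence $h(\sigma_i)\le h(\nu)+n\log(L_i+\kappa r_i)$. Letting $\kappa\downarrow K$ proves the first inequality. For the second, take $\mu_i$ uniform on $A_i$ and use $h(\rho)\le\log|b(A_1\times\dots\times A_d)|$.
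\end{proof}

\begin{remark}
For $b(x)=x_1+\dots+x_d$ we have $\theta_i=1$, which is the classical inequality. If $D_{x_i}b(\bar x)=I$ for all $i$, then $\theta_i=1-O(r)$ on balls of radius $r$ about the $\bar x_i$. For multiplication in a compact Lie group, Machado \cite[Theorem 1.5]{Ma} obtains the better rate $1-O(r^2)$, using the skew-symmetry of the adjoint action. Theorem \ref{thm:BM} uses no algebraic property of $b$.
\end{remark}

\section{Independent variables}\label{sec:ind}

The usual alternative to the worst case is to assume independence. In this section $\gamma=\mu_1\otimes\dots\otimes\mu_d$ and $\rho_j=(b_j)_\#\gamma$, and $\E$ denotes expectation under $\gamma$. There are no multi-marginal potentials, but conditional expectations can take their place. The transport proofs of the linear inequalities in \cite{Ri,Co} send Gaussian measures to the inputs. Here we transport the outputs instead, and use an orthogonality of conditional expectations which is familiar from Fisher information arguments \cite{MB}.

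Suppose that the $\mu_i$ have finite entropy and that the $b_j$ are submersions on $X$. Then the $\rho_j$ are absolutely continuous. By Brenier's theorem \cite{Vi}, there are functions $\phi_j$ of the form \eqref{eq:pot} with $(\nabla\phi_j)_\#\rho_j=\nu_j$. Define $y_j$ and $V_j$ as in Proposition \ref{prop:jac}, and put
\[M_i(x)=\frac1{p_i}\Big(\sum_jq_jD_{x_i}b_j^TV_jD_{x_i}b_j+(\kappa-\kappa_0)I\Big).\]

\begin{lemma}\label{lem:ind}
There are Lipschitz, strongly convex functions $w_i$ on $X_i$ such that, with $\sigma_i=(\nabla w_i)_\#\mu_i$,
\begin{gather}
p_i\nabla w_i(x_i)=\E\Big[\sum_jq_jD_{x_i}b_j^Ty_j\,\Big|\,x_i\Big]+\kappa x_i\quad\mu_i\text{-a.e.},\label{eq:firstind}\\
-\infty<\E\log\det M_i\le h(\sigma_i)-h(\mu_i)<\infty .\label{eq:secondind}
\end{gather}
\end{lemma}
\begin{proof}
The function
\[G(x)=\sum_jq_j\phi_j(b_j(x))+\tfrac\kappa2|x|^2=\max_{y\in Y}\Big[s(y,x)+\tfrac\kappa2|x|^2-\sum_jq_j\psi_j(y_j)\Big]\]
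is Lipschitz and strongly convex on $X$. Let $p_iw_i(x_i)$ be the integral of $G$ over the other variables, with respect to the product of their marginals. Then $w_i$ is Lipschitz and strongly convex.

At $\gamma$-a.e.\ $x$, the function $G$ has a second order expansion, and the chain rule gives $D^2_{x_ix_i}G\ge p_iM_i$. Formula \eqref{eq:firstind} follows from Fubini's theorem and dominated convergence. The symmetric second difference quotients of $G$ are non-negative, so Fatou's lemma gives $D^2w_i(x_i)\ge\E[M_i\,|\,x_i]$ for $\mu_i$-a.e.\ $x_i$. The function $\log\det$ is increasing and concave, and $\log\det M_i$ is bounded below. Hence $\E\log\det M_i\le\int\log\det D^2w_i\dd\mu_i$, and Lemma \ref{lem:cov} gives \eqref{eq:secondind}.
\end{proof}

If $\eta$ is a centered, square integrable random vector, the conditional expectations $\E[\eta\,|\,x_i]$ are its projections onto mutually orthogonal subspaces, by independence. Bessel's inequality gives
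\begin{equation}\label{eq:bessel}
\sum_i\E\big|\E[\eta\,|\,x_i]\big|^2\le\E|\eta|^2 .
\end{equation}

\begin{theorem}[Nonlinear Anantharam--Jog--Nair inequality]\label{thm:AJN}
Assume \eqref{eq:scaling}. Let $b$ be $C^2$ near $\bar x$, let $B=Db(\bar x)$, and suppose that $\cD_\ind(B)<\infty$. For every $\eps>0$ there is $r>0$ such that
\[\sum_ip_ih(\mu_i)\le\sum_jq_jh\big((b_j)_\#(\mu_1\otimes\dots\otimes\mu_d)\big)+\cD_\ind(B)+\eps\]
whenever each $\mu_i$ has finite entropy and is supported within distance $r$ of $\bar x_i$. No constant less than $\cD_\ind(B)$ works on any neighbourhood of $\bar x$.
\end{theorem}
\begin{proof}
Again let $\bar x=0$ and $b(0)=0$. Choose $(\bar V,\bar W)$ weakly admissible for $B$ with $J\ge\cD_\ind(B)-\eps$, and choose $\nu_j=\cG_R(\bar V_j)$ satisfying \eqref{eq:hnu}. For small $r$, Proposition \ref{prop:usc} gives $\cD_\ind(Db)\le\cD_\ind(B)+\eps$ on $X$. In particular the $b_j$ are submersions.

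For $\gamma$-a.e.\ $x$, the pair $(V,M)$ is weakly admissible for $Db(x)$. Therefore
\[\sum_jq_j\log\det V_j\le2\sup_X\cD_\ind(Db)+\sum_ip_i\log\det M_i .\]
Integrating, and using Lemma \ref{lem:cov} and \eqref{eq:secondind}, we obtain \eqref{eq:global} with $\cD_\ind$ in place of $\cD$.

Let $\eta=(q_jy_j)_j$, which is centered and bounded, and let $B_{\cdot i}$ be the $i$-th block column of $B$. By \eqref{eq:firstind}, $p_i\nabla w_i=B_{\cdot i}^T\,\E[\eta\,|\,x_i]+O(r)$. Weak admissibility then gives
\[p_i\nabla w_i\cdot\bar W_i^{-1}\nabla w_i\le\big|\E[\bar\bV^{-1/2}\eta\,|\,x_i]\big|^2+Cr .\]
Sum over $i$, integrate, and apply \eqref{eq:bessel}. Since $\E|\bar\bV^{-1/2}\eta|^2\le\Lambda$, this gives \eqref{eq:moment}. The inequality now follows exactly as in Theorem \ref{thm:main}(i).

For sharpness, repeat the proof of Theorem \ref{thm:main}(ii) with a weakly admissible pair. The $x_i$ are independent and centered, so the off-diagonal blocks do not contribute to $\E\sum_jq_jB_jx\cdot\bar V_jB_jx$. Thus \eqref{eq:quad} holds after integration, which is all that the entropy estimate requires.
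\end{proof}

For a measure $\rho$ on $\R^n$, let $\cN(\rho)=e^{2h(\rho)/n}$ be its entropy power.

\begin{theorem}[Nonlinear entropy power inequality]\label{thm:EPI}
Let $b$ be a $C^2$ map from a neighbourhood of $\bar x\in(\R^n)^d$ to $\R^n$, with $D_{x_i}b(\bar x)=I$ for all $i$. For every $\eps>0$ there is $r>0$ such that
\[\cN\big(b_\#(\mu_1\otimes\dots\otimes\mu_d)\big)\ge(1-\eps)\sum_i\cN(\mu_i)\]
whenever each $\mu_i$ has finite entropy and is supported within distance $r$ of $\bar x_i$.
\end{theorem}
\begin{proof}
Let $\bar x=0$ and take all weights equal to $1$. Let $\nu_1=\cG_R(I)$, with $R$ so large that $\cN(\nu_1)\ge(1-\eps/2)2\pi e$. Since $\log\det M_i\ge\log\det V_1-Cr$, Lemma \ref{lem:cov} and \eqref{eq:secondind} give
\[h(\nu_1)-h(\rho_1)-Cr\le h(\sigma_i)-h(\mu_i).\]
Thus, with a new constant $C$, we have $\cN(\nu_1)\cN(\mu_i)\le e^{Cr}\cN(\rho_1)\cN(\sigma_i)$.

By \eqref{eq:firstind}, $\nabla w_i=\E[y_1\,|\,x_i]+O(r)$. Optimizing \eqref{eq:maxent} over multiples of the identity, and then using \eqref{eq:bessel} and \eqref{eq:trunc}, we find
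\[\sum_i\cN(\sigma_i)\le\frac{2\pi e}n\sum_i\E|\nabla w_i|^2\le2\pi e\,(1+Cr).\]
Sum the previous inequality over $i$ and take $r$ small.
\end{proof}

\begin{remark}
Theorem \ref{thm:EPI} applies to multiplication in any Lie group, written in exponential coordinates near the identity. Entropy may then be taken with respect to Haar measure, normalized to have density $1$ at the origin, because that density is continuous. Some restriction on the supports is necessary, since Haar measure on a compact group is its own convolution square \cite{Ch}.

Theorems \ref{thm:BM} and \ref{thm:EPI} also compare the two dependence assumptions. Suppose that $b$ agrees with addition to first order, and that the $d$ marginals have small supports and a common entropy power $\cN_0$. Independence guarantees an output entropy power of at least $(1-\eps)\,d\,\cN_0$. The worst case for the reference measure of Theorem \ref{thm:BM} guarantees at least $(1-\eps)\,d^2\cN_0$.
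\end{remark}

\end{document}
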